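# A short proof of sequence-independent lifting for conic mixed-integer programming

Claude

*Autonomous unpublished manuscript*

**Abstract** Atamtürk and Narayanan showed that a conic inequality, valid when some variables are fixed at zero, can be lifted independently of the order of the variables if its lifting set is superadditive. They also gave a superadditive inner bound for the lifting sets of all valid liftings, and showed that coefficients taken from a superadditive subset of the first lifting set yield a valid inequality. We give a simpler proof of this theorem. The graphs of all the lifting sets, and of the inner bound, are Minkowski differences of one fixed set. Sequence independence then follows by reversing a single chain of inclusions. The proof uses neither boundedness nor any property of the cones. The validity assertion already had a two-line proof, which we keep.

**Keywords** Lifting · Superadditivity · Conic integer programming · Minkowski difference

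**Mathematics Subject Classification** 90C11 · 90C25 · 90C57

## 1 Introduction

In conic mixed-integer programming one optimizes a linear function over a set of the form

$$\{x\in\mathbb Z^k\times\mathbb R^q \;:\; b-Ax\in\mathcal C\},$$

where $\mathcal C$ is a closed convex cone. The nonnegative orthant gives linear constraints, and the second-order cone gives conic quadratic ones. A standard way to find valid inequalities for such a set is to fix some variables, derive an inequality in the remaining ones, and then *lift* it by finding coefficients for the fixed variables. The coefficients available to a variable usually depend on those chosen before it, so it is useful to know when they do not.

For linear problems, superadditivity of the lifting function removes this dependence. This is due to Wolsey [13] for 0–1 programs, to Gu, Nemhauser and Savelsbergh [6] for mixed 0–1 programs, and to Atamtürk [1] for general mixed-integer programs. Richard and Tawarmalani [11] develop a geometric theory for lifting linear inequalities in nonlinear programs, which also yields short proofs of earlier mixed-integer results. Gu, Dey and Richard [5] treat scalar convex inequalities for separable bilinear sets. Recent applications include Prasad et al. [10] and Li et al. [9].

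The subject of this note is the theorem of Atamtürk and Narayanan [2], in which the lifted inequality is itself conic and lifting functions become set-valued. We know of no other proof of the set-valued theorem. The proof in [2] establishes a recursion between consecutive lifting sets and unfolds it to obtain the inner bound. It shows separately that the lifting sets are nested and, by contradiction, that the inner bound is superadditive. It then combines these facts.

**Contributions** We replace these steps by one identity, read directly from the definition of a lifting set (Lemma 1). Nesting and the inner bound then come together from one chain of inclusions. The criterion for that chain to collapse is literally the definition of superadditivity. There is no recursion, no argument by contradiction, and no case distinction. Theorem 1 below contains Lemma 1, Theorems 1–3 and Corollaries 1–3 of [2], and its proof quotes no other result.

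The gain lies in parts (i)–(iii) of Theorem 1. Part (iv), which is Theorem 3 of [2], has a two-line proof there. Ours is the same argument, and we claim no improvement for that part taken alone.

The tools are classical. Minkowski differences are treated in Schneider [12]. The order-reversing map we use is a polarity in the sense of Birkhoff [3], of the kind that appears in Girard's phase semantics [4]. For the link between subadditive functions and additively closed sets, see Hille and Phillips [7] and, in integer programming, Jeroslow [8]. Our identity for the last lifting set is equivalent to a formula obtained by recursion within the proof of Theorem 1 of [2]. What we add is the observation that it needs no recursion and that, stated for graphs, it covers the inner bound as well.

**Outline** Section 2 gives the definitions and the identity. Section 3 proves the theorem, followed by two complements. Section 4 revisits the conic quadratic example of [2], Sect. 5 specializes to linear inequalities, and Sect. 6 concludes.

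Sums of sets are Minkowski sums. Inclusions between parametrized sets are understood to hold at every value of the parameter.

## 2 Conic lifting and Minkowski differences

Let $n\ge1$, $b\in\mathbb R^m$, $h\in\mathbb R^p$, $\mathcal C\subseteq\mathbb R^m$ and $\mathcal K\subseteq\mathbb R^p$. For $j=0,\dots,n$, let $X^j\subseteq\mathbb R^{n_j}$, $A^j\in\mathbb R^{m\times n_j}$ and $F^j\in\mathbb R^{p\times n_j}$. For $i=0,\dots,n$, put

$$S^i(b):=\Big\{(x^0,\dots,x^i)\in X^0\times\cdots\times X^i \;:\; b-\sum_{j=0}^iA^jx^j\in\mathcal C\Big\},$$

and let $(\mathcal F^i,h)$ denote the inequality

$$h-\sum_{j=0}^iF^jx^j\in\mathcal K.$$

We make two standing assumptions:

- $0\in X^j$ for $j=1,\dots,n$. That is, the variables to be lifted are fixed at zero, which a translation can always arrange.
- The starting inequality $(\mathcal F^0,h)$ is valid for $S^0(b)$.

In [2] it is further assumed that $\mathcal C$ and $\mathcal K$ are proper cones, that the $X^j$ are mixed-integer sets, and that $S^n(b)$ is bounded. We do not need these assumptions.

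**Definition 1** ([2]) For $v\in\mathbb R^m$, the $i$th *lifting set* is

$$\Phi_i(v):=\Big\{d\in\mathbb R^p \;:\; h-\sum_{j=0}^iF^jx^j-d\in\mathcal K\ \text{ for all }x\in S^i(b-v)\Big\}.$$

The *graph* of a parametrized set $\Omega$ is $\operatorname{gr}\Omega:=\{(v,d):d\in\Omega(v)\}$. Let $P:=\operatorname{gr}\Phi_0$, and for $T\subseteq\mathbb R^m\times\mathbb R^p$ define the Minkowski difference

$$T^\circ:=\{z \;:\; z+T\subseteq P\}.$$

The map $T\mapsto T^\circ$ reverses inclusions, and $\{0\}^\circ=P$. The variables $x^1,\dots,x^i$ enter the problem only through the set

$$T_i:=\Big\{\sum_{j=1}^i(A^jx^j,F^jx^j) \;:\; x^j\in X^j\Big\},\qquad T_0:=\{0\}.$$

**Lemma 1** *For $i=0,\dots,n$ we have $\operatorname{gr}\Phi_i=T_i^\circ$. In particular, $(\mathcal F^i,h)$ is valid for $S^i(b)$ if and only if $T_i\subseteq P$.*

*Proof* By Definition 1, $d\in\Phi_i(v)$ means that for every $(w,\pi)\in T_i$ and every $x^0\in X^0$,

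$$b-(v+w)-A^0x^0\in\mathcal C\quad\Longrightarrow\quad h-(d+\pi)-F^0x^0\in\mathcal K.$$

For fixed $(w,\pi)$, this says that $(v,d)+(w,\pi)\in P$. Validity is the case $(v,d)=0$. □

## 3 Sequence-independent lifting

**Definition 2** ([2]) A parametrized set $\Omega$ is *superadditive* if $\Omega(u)+\Omega(v)\subseteq\Omega(u+v)$ for all $u,v\in\mathbb R^m$. Equivalently, its graph is closed under addition.

The inner bound introduced in [2] is

$$\Psi(v):=\bigcap_{w\in\mathbb R^m}\ \bigcap_{\pi\in\Phi_0(w)}\big(\Phi_0(v+w)-\pi\big).$$

Thus $d\in\Psi(v)$ says that $(v,d)+(w,\pi)\in P$ for all $(w,\pi)\in P$. In other words, $\operatorname{gr}\Psi=P^\circ$.

**Theorem 1** (Atamtürk and Narayanan [2]) *Under the two standing assumptions, the following hold.*

(i) *$\Psi$ is superadditive.*

(ii) *If $(\mathcal F^n,h)$ is valid for $S^n(b)$, then $\Psi\subseteq\Phi_n\subseteq\cdots\subseteq\Phi_0$.*

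(iii) *$\Psi=\Phi_0$ if and only if $\Phi_0$ is superadditive. In that case lifting is sequence-independent: $\Psi=\Phi_n=\cdots=\Phi_0$ for every valid $(\mathcal F^n,h)$.*

(iv) *If $\Omega\subseteq\Phi_0$ is superadditive and $F^jt\in\Omega(A^jt)$ for all $t\in X^j$ and $j=1,\dots,n$, then $(\mathcal F^n,h)$ is valid for $S^n(b)$.*

*Proof* (i) We have $P^\circ+P^\circ+P\subseteq P^\circ+P\subseteq P$, so $P^\circ+P^\circ\subseteq P^\circ$.

(ii) Since $0\in X^j$ and $(\mathcal F^n,h)$ is valid,

$$T_0\subseteq T_1\subseteq\cdots\subseteq T_n\subseteq P.\tag{1}$$

Applying $T\mapsto T^\circ$ to (1) gives the claim, by Lemma 1.

(iii) The starting inequality is valid, so $0\in P$ and hence $P^\circ\subseteq P$. The opposite inclusion $P\subseteq P^\circ$ is the statement $P+P\subseteq P$. When it holds, the two ends of the chain in (ii) coincide.

(iv) Each point of $T_n$ is a sum of $n$ points of $\operatorname{gr}\Omega$, so $T_n\subseteq\operatorname{gr}\Omega\subseteq P$. Apply Lemma 1. □

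Part (i) is Lemma 1 of [2]. Part (ii) is Theorem 1 and Corollary 1 there, where validity of the lifted inequality is part of the setting. Part (iii) is Theorem 2 and Corollary 2. Part (iv) is Theorem 3, and the choice $\Omega=\Phi_0$ gives Corollary 3.

The proof of the theorem is now complete. The two propositions below are complements. The first shows that $\Psi$ is the largest inner bound that works for all choices of the lifted variables and their columns.

**Proposition 1** *For $z=(w,\pi)\in P$, let $\Phi_1^z$ be the lifting set obtained with $X^1=\{0,1\}$, $A^1=w$ and $F^1=\pi$. Each of these liftings is valid, and $\Psi=\bigcap_{z\in P}\Phi_1^z$. Consequently, $\Phi_0$ is superadditive if and only if $\Phi_1^z=\Phi_0$ for every $z\in P$.*

*Proof* Here $T_1=\{0,z\}\subseteq P$, which gives validity. The sets $\{0,z\}$ have union $P$, so the sets $\{0,z\}^\circ$ have intersection $P^\circ$. Since $\Phi_1^z\subseteq\Phi_0$, the last claim follows from Theorem 1(iii). □

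The second shows that the set $\Omega$ in part (iv) can be normalized. It recovers Propositions 6 and 7 of [2] with one construction, and also gives closed values.

**Proposition 2** *Suppose that $\mathcal K$ is closed and convex and that $\Omega\subseteq\Phi_0$ is superadditive. Then there is a superadditive $\Omega'$ with closed convex values such that $\Omega\subseteq\Omega'\subseteq\Phi_0$ and $0\in\Omega'(0)$.*

*Proof* Let $W:=\operatorname{gr}\Omega\cup\{0\}$, so that $W+W\subseteq W\subseteq P$. Put $V:=W^\circ$ and $M:=V^\circ$, and let $\Omega'$ have graph $M$. From $W+V\subseteq P$ we get $W\subseteq M$, and from $0\in V$ we get $M\subseteq P$. Each of the following lines supplies the first inclusion of the next:

$$\begin{aligned}
V+W+W\subseteq V+W\subseteq P&\quad\Longrightarrow\quad V+W\subseteq V,\\
M+V+W\subseteq M+V\subseteq P&\quad\Longrightarrow\quad M+V\subseteq V,\\
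M+M+V\subseteq M+V\subseteq P&\quad\Longrightarrow\quad M+M\subseteq M.
\end{aligned}$$

Hence $\Omega'$ is superadditive. Finally, $\Omega'(v)=\bigcap_{(w,\pi)\in V}(\Phi_0(v+w)-\pi)$, and each value of $\Phi_0$ is an intersection of translates of $-\mathcal K$. So $\Omega'(v)$ is closed and convex. □

## 4 A conic quadratic illustration

Working with graphs also shortens the application in Sect. 4 of [2]. Let $0<\beta<1$ and $a_1,\dots,a_n>0$, and consider the points $(x,y,t)\in\{0,1\}^{n+1}\times\mathbb R^2$ satisfying

$$\sqrt{\Big(x_0+\sum_{j=1}^na_jx_j-\beta\Big)^2+y^2}\le t.$$

It is shown there that

$$\sqrt{\Big((2\beta-1)x_0+\sum_{j=1}^n\alpha_jx_j-\beta\Big)^2+y^2}\le t\tag{2}$$

is valid for this set whenever, for each $j$, either $\alpha_j=a_j$ or $2\beta-a_j\le\alpha_j\le a_j$.

To rederive this, let $\mathcal C=\mathcal K=\{u\in\mathbb R^3:u_3\ge\sqrt{u_1^2+u_2^2}\}$ and $x^0=(x_0,y,t)$, with

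$$b-A^0x^0=(\beta-x_0,\,y,\,t),\qquad h-F^0x^0=(\beta-(2\beta-1)x_0,\,y,\,t).$$

For $j\ge1$ take $A^j=a_je_1$ and $F^j=\alpha_je_1$, where $e_1$ is the first unit vector. For real $v$ and $d$, the point $(ve_1,de_1)$ lies in $P$ if

$$|\beta-d|\le|\beta-v|\quad\text{and}\quad|1-\beta-d|\le|1-\beta+v|.$$

These two conditions correspond to $x_0=0$ and $x_0=1$. After squaring, and with $r=v-d$ and $s=v+d$, they read

$$r(s-2\beta)\ge0\quad\text{and}\quad s(r+2-2\beta)\ge0.$$

Both hold on the set

$$R:=\{(v,d):r=0,\ s\ge0\}\ \cup\ \{(v,d):r\ge0,\ s\ge2\beta\}.$$

The first piece of $R$ is closed under addition. Since $r,s\ge0$ throughout $R$, a sum with a term in the second piece stays in the second piece. Hence $R+R\subseteq R$.

Moreover, $R$ contains the origin, so the starting inequality is valid, and $R$ contains every $(a_j,\alpha_j)$. Theorem 1(iv), applied with $\operatorname{gr}\Omega=\{(ve_1,de_1):(v,d)\in R\}$, proves (2). The feasible set here is unbounded, which our statement of the theorem allows.

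## 5 The linear case

Let $\mathcal C=\mathbb R^m_+$ and $\mathcal K=\mathbb R_+$. Then $\operatorname{gr}\Phi_i$ is the hypograph of the usual lifting function

$$\varphi_i(v)=\inf\Big\{h-\sum_{j=0}^iF^jx^j \;:\; x\in S^i(b-v)\Big\}.$$

If $\varphi_0$ is finite everywhere, then $P+P\subseteq P$ is the condition $\varphi_0(u)+\varphi_0(v)\le\varphi_0(u+v)$ for all $u,v$, and $P^\circ$ is the hypograph of

$$\psi(v)=\inf_w\{\varphi_0(v+w)-\varphi_0(w)\}.$$

Theorem 1 then gives $\psi\le\varphi_n\le\cdots\le\varphi_0$ for every valid lifting, with equality throughout when $\varphi_0$ is superadditive. This is the familiar linear theory [1, 6, 13]. When $\varphi_0$ takes infinite values, the statement in terms of graphs still applies, with no convention needed for $\infty-\infty$.

## 6 Final remarks

A lifted inequality is valid exactly when $T_n\subseteq P$, and its lifting set has graph $T_n^\circ$. Once this is noted, sequence independence is a statement about the chain (1). Convexity enters only in the optional Proposition 2. In applications, the work that remains is to find a large additively closed subset of $P$, as in Sect. 4.
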